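# Closure Bounds for the Threshold Dimension Beyond Ramsey's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combine $k$ hypothesis classes of threshold dimension at most $t$ by an aggregation rule. The threshold dimension of the result is known to be at most $2^{O(kt\log k)}$, and it can be $2^{\Omega(kt)}$. The factor $\log k$ comes from the multicolor Ramsey theorem.

We close this gap for disjunctions and conjunctions: the answer is $2^{\Theta(kt)}$ for all $k\ge2$ and $t\ge1$. For majority votes we prove the tight bound $2^{\Theta(kd)}$, where $d$ bounds the Littlestone dimensions of the classes and of their duals. In particular, the growth is $2^{\Theta(k)}$ for every fixed $t$.

The proofs replace Ramsey's theorem by two analogues of Hilbert's inequality. One of them also characterizes online learnability, and hence private learnability. For arbitrary aggregation rules we settle only the case $t=1$.

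## 1 Introduction

This paper asks how long a linear order can be encoded by aggregating $k$ classes, none of which encodes a long order on its own.

**The Threshold Dimension.** Let $\mathcal H\subseteq\{0,1\}^X$. The *threshold dimension* $T(\mathcal H)$ is the largest $N$ for which there are $x_1,\dots,x_N\in X$ and $h_1,\dots,h_N\in\mathcal H$ with
$$h_i(x_j)=1\iff i\le j .$$
It is finite exactly when the Littlestone dimension is finite [Shelah 1978; Hodges 1997]. Long threshold sequences are therefore the only obstruction to online learning [Littlestone 1988] and to private PAC learning [Alon et al. 2019; Bun et al. 2020].

**Closure Properties.** For a rule $G:\{0,1\}^k\to\{0,1\}$, write
$$G(\mathcal H_1,\dots,\mathcal H_k)=\{G(h_1,\dots,h_k):h_c\in\mathcal H_c\}.$$
Suppose $T(\mathcal H_c)\le t$ for every $c$. Alon, Beimel, Moran and Stemmer [2020] bounded the threshold dimension of this class by $2^{O(k4^kt)}$. They showed that a disjunction of two classes can reach $2^{\Omega(t)}$, and asked for tight bounds. Their motivating rules were the disjunction and the majority vote.

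Ghazi, Golowich, Kumar and Manurangsi [2021] improved the upper bound to $2^{O(kt\log k)}$ and gave a rule attaining $2^{\Omega(kt)}$. They left the remaining gap open.

**Question 1.1.** *Is the factor $\log k$ in the exponent necessary?*

**The Ramsey Barrier.** There are two reasons to expect a positive answer. First, the corresponding factor $\log k$ for the VC dimension is necessary already for disjunctions [Eisenstat and Angluin 2007].

Second, both upper bounds above find a monochromatic clique in an edge-colored complete graph. Whether the logarithm can be removed from the Ramsey bound, even for triangles, is the Schur–Erdős problem (see [Fox, Pach and Suk 2021]). A negative solution was announced by OpenAI in 2026; we do not use it.

Nevertheless, we show that the factor is unnecessary for both motivating rules.

**Hilbert's Inequality.** Give each pair $i<j$ in $[N]$ the weight $1/(j-i)$. The total weight is about $N\ln N$. Hilbert's inequality implies that
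$$\Big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\Big|\le\pi N\qquad\text{for all }a,b\in\{0,1\}^N .$$
So a single rectangle accounts for only $O(N)$ of the weight of the order. We prove that the same is true of an entire Littlestone class. These contributions add up over the $k$ classes, which bounds $\ln N$ linearly in $k$.

**Organization.** Section 2 states the results and outlines the proofs. Section 3 collects background. Section 4 treats disjunctions and conjunctions, Section 5 treats votes, and Section 6 treats arbitrary rules. The upper bounds in these three sections are independent of one another.

## 2 Main Results and Techniques

All implied constants are absolute unless a subscript indicates otherwise.

**Theorem 2.1 (Optimal Closure for Disjunctions and Conjunctions).** *Let $T(\mathcal H_c)\le t_c$, where $t_c\ge1$. Then*
$$T(\mathcal H_1\vee\dots\vee\mathcal H_k)\le 2^{O(t_1+\dots+t_k)} .$$
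*Moreover, for all $k\ge2$ and $t\ge1$ there are $k$ classes of threshold dimension at most $t$ whose disjunction has threshold dimension $2^{\Omega(kt)}$. The upper bound also holds for conjunctions, and is tight for them as well.*

For votes we use the Littlestone dimension $\mathrm{Ldim}$ and the Littlestone dimension $\mathrm{Ldim}^*$ of the dual class.

**Theorem 2.2 (Optimal Closure for Votes).** *Let $G(z)=1$ if and only if $\sum_cw_cz_c\ge\theta$, where the weights $w_c$ are integers. Let $\mathrm{Ldim}(\mathcal H_c)\le d_c$ and $\mathrm{Ldim}^*(\mathcal H_c)\le d_c^*$, where $d_c,d_c^*\ge1$. Then*
$$T\big(G(\mathcal H_1,\dots,\mathcal H_k)\big)\le 2^{O\left(\sum_c|w_c|\sqrt{d_cd_c^*}\right)} .$$
*In particular, if all these dimensions are at most $d$, the majority vote has threshold dimension $2^{O(kd)}$. This is tight up to the constant in the exponent.*

If $T(\mathcal H_c)\le t$, both Littlestone dimensions are $2^{O(t)}$. So every rule of the form "at least $m$ out of $k$" has threshold dimension $2^{O_t(k)}$, in place of the previous $k^{O(kt)}$.

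The two theorems follow from the next two inequalities. In a graph with ordered vertices, a *half graph of order $m$* is a sequence
$$a_1<b_1<a_2<b_2<\dots<a_m<b_m$$
in which $a_pb_q$ is an edge whenever $p\le q$. Other pairs are unrestricted.

**Theorem 2.3 (A Hilbert Inequality for Ordered Graphs).** *If a graph $([N],E)$ has no half graph of order $t+1$, then*
$$\sum_{ij\in E}\frac1{|j-i|}=O(tN).$$

**Theorem 2.4 (A Hilbert Inequality for Littlestone Classes).** *Let $\mathrm{Ldim}(\mathcal H)\le d$ and $\mathrm{Ldim}^*(\mathcal H)\le d^*$, where $d,d^*\ge1$. For all $h_1,\dots,h_N\in\mathcal H$ and $x_1,\dots,x_N\in X$,*
$$\Big|\sum_{i\ne j}\frac{h_i(x_j)}{j-i}\Big|=O\big(\sqrt{dd^*}\,N\big).$$

For a threshold sequence, the last sum is at least $N(\ln N-1)$. Together with Theorem 3.1 below, this gives a characterization.

**Corollary 2.5.** *A class has finite Littlestone dimension if and only if the sums in Theorem 2.4, divided by $N$, are uniformly bounded.*

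Theorem 2.3 also applies to ordered Ramsey numbers (see [Conlon et al. 2017]).

**Corollary 2.6.** *Let $F$ be an ordered graph on $m$ vertices with no increasing path of two edges. For some $N=2^{O(km)}$, every $k$-coloring of the edges of the ordered complete graph $K_N$ contains a monochromatic ordered copy of $F$.*

The closest earlier result on ordered graphs is by Illingworth, Ranganathan, Versteegen and Williams [2025]. They showed that these graphs $F$ are exactly those of relative Turán density zero. Theorem 2.3 is a sharp weighted counterpart.

We do not resolve Question 1.1 for arbitrary $G$. In that generality we prove only the following.

**Proposition 2.7.** *If $T(\mathcal H_c)\le1$ for every $c$, then $T(G(\mathcal H_1,\dots,\mathcal H_k))\le5^k$ for every $G$.*

The case of arbitrary $G$ and $t\ge2$ remains open. So does the optimal dependence on $t$, rather than on $d$, for majority votes.

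### 2.1 Technical Overview

Testing a triangular matrix against the kernel $1/(j-i)$ is classical; see Kwapień and Pełczyński [1970]. Our task is to bound this test by a combinatorial dimension.

#### 2.1.1 Closure for Disjunctions

If a disjunction computes a threshold, every component vanishes below the diagonal. The zeros of a threshold pattern are then automatic, and it suffices to find a half graph in one component.

We place the indices on the leaves of a binary tree and build the half graph from left to right. As in the Kővári–Sós–Turán argument, each new vertex $a_p$ restricts all later vertices $b_q$ to its neighborhood. At edge density $2^{-\ell}$ this costs $O(\ell)$ bits.

Choosing the level of the tree at which to take a step could cost far more. We control this cost with a potential function that charges a small amount for every level that was available. A node of density $2^{-\ell}$ enters the final sum with a factor $2^{-\ell/2}$, so the total is $\sum_\ell2^{-\ell/2}\cdot O(t\ell)=O(t)$.

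#### 2.1.2 Closure for Votes

In a vote, no component need vanish below the diagonal, so we need cancellation. Following Petermichl [2000], we write the Hilbert kernel as an average of products of two mean-zero step functions.

We then partition the hypotheses into sets on which every point receives an almost constant label, as in the stable regularity lemma of Malliaris and Shelah [2014]. The new step is to maintain such partitions along an entire dyadic tree. At accuracy $\eta$ their total entropy is $O(d\log(1/\eta))$, regardless of the depth of the tree.

This limits how much the partitions can correlate with the step functions over all scales together. We do the same for the points and sum over the accuracies.

## 3 Preliminaries

Logarithms and entropies are in base 2, and $\ln$ is the natural logarithm. We use the estimate
$$\sum_{1\le i<j\le N}\frac1{j-i}=N\sum_{u=1}^N\frac1u-N\ge N(\ln N-1).\tag{1}$$

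**Littlestone Dimension.** Consider a complete binary tree whose internal nodes are labeled by points of $X$. Each root-to-leaf path assigns 0 or 1 to the points on it, according to whether it turns left or right. The tree is *shattered* by $\mathcal H$ if every such assignment agrees with some $h\in\mathcal H$. The Littlestone dimension is the largest depth of a shattered tree. The *dual class* consists of the functions $h\mapsto h(x)$, for $x\in X$.

We use three standard facts.

* If a point splits a class of finite Littlestone dimension into two nonempty parts, at least one part has smaller Littlestone dimension.
* Adding one function raises the Littlestone dimension by at most one.
* The Littlestone dimension is at most the mistake bound of any deterministic online learner [Littlestone 1988].

**Threshold Dimension.** A class and its dual have the same threshold dimension, as one sees by transposing a threshold pattern and reversing both orders. Complementing all functions changes the threshold dimension by at most one: delete the first hypothesis and the last point of a pattern, and reverse both orders.

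**Theorem 3.1** ([Shelah 1978; Hodges 1997]). *For every class $\mathcal H$, $\mathrm{Ldim}(\mathcal H)\le2^{O(T(\mathcal H))}$ and $T(\mathcal H)\le 2^{O(\mathrm{Ldim}(\mathcal H))}$.*

**Theorem 3.2** ([Alon et al. 2020, Theorem 2.2]). *For every $t\ge6$ there is a class $\mathcal H$ with $T(\mathcal H)\le t$ and $T(\mathcal H\vee\mathcal H)\ge2^{\lfloor t/5\rfloor}$.*

## 4 Closure Under Disjunctions and Conjunctions

### 4.1 Half Graphs in a Binary Tree

Let $M$ be a power of two, and fix a graph on $\{0,\dots,M-1\}$ with no half graph of order $t+1$. Write $\Gamma(x)$ for the neighborhood of $x$.

A *node* is a dyadic subinterval of the vertex set. An internal node $v$ has a left half $v^-$ and a right half $v^+$.

**Lemma 4.1.** *Let $0<\eta\le1$, and let $\mathcal V$ be a set of internal nodes. Suppose each $v\in\mathcal V$ is given a set $S_v\subseteq v^+$ such that*

1. *$|S_v|\ge\eta|v^+|$, and*
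2. *every $y\in S_v$ has at least $\eta|v^-|$ neighbors in $v^-$.*

*Then $\sum_{v\in\mathcal V}|S_v|\le2tM\log(6/\eta^2)$.*

*Proof.* For a node $u$, a vertex $y\in u$ and a set $B$ of vertices, define
$$\sigma_u(y)=\sum_{v\in\mathcal V:\ y\in v\subseteq u}\Big(\mathbf 1[y\in S_v]-\frac\eta4\Big),\qquad Z(u,B)=\frac1{|u|}\sum_{y\in B\cap u}2^{\sigma_u(y)} .$$
At a leaf, $Z(u,B)\le1$. At an internal node outside $\mathcal V$, the value $Z(u,B)$ is the average of $Z(u^-,B)$ and $Z(u^+,B)$. For $u\in\mathcal V$,
$$Z(u,B)=2^{-\eta/4}\cdot\frac{Z(u^-,B)+Z(u^+,B)+Z(u^+,B\cap S_u)}2.\tag{2}$$
Hence every internal node satisfies
$$Z(u,B)\le\tfrac12Z(u^-,B)+Z(u^+,B).\tag{3}$$

Call the pair $(u,B)$ *$m$-free* if $u$ contains no half graph $a_1<b_1<\dots<a_m<b_m$ with all $b_q\in B$. Call it *weakly $m$-free* if $u$ contains no such half graph together with a further vertex $b_0\in B\cap u$ satisfying $b_0<a_1$. Weakly $0$-free means that $B\cap u=\emptyset$. Both properties pass from a node to its halves.

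Let $K=6/\eta^2$. We prove the following two statements.

* $(A_m)$, for $m\ge1$: if $(u,B)$ is $m$-free, then $Z(u,B)\le K^{m-1}$.
* $(B_m)$, for $m\ge0$: if $(u,B)$ is weakly $m$-free, then $Z(u,B)\le2K^{m-1}$.

Statement $(B_0)$ holds because $Z(u,B)=0$ in that case. Each implication below is proved by induction on the height of $u$, and is immediate at the leaves.

*$(B_{m-1})$ implies $(A_m)$.* Let $(u,B)$ be $m$-free. If $u\notin\mathcal V$, average the bounds for the two halves.

Suppose $u\in\mathcal V$. For every $x\in u^-$, the pair $(u^+,B\cap\Gamma(x))$ is weakly $(m-1)$-free. Otherwise
$$x<b_0<a_1<b_1<\dots<a_{m-1}<b_{m-1}$$
would be a half graph of order $m$ in $u$ with all its right endpoints in $B$. Averaging over $x$ and using condition 2 gives
$$\eta\,Z(u^+,B\cap S_u)\le\frac1{|u^-|}\sum_{x\in u^-}Z(u^+,B\cap\Gamma(x))\le2K^{m-2}.$$
By (2),
$$Z(u,B)\le2^{-\eta/4}\Big(K^{m-1}+\frac{K^{m-2}}\eta\Big)=2^{-\eta/4}\Big(1+\frac\eta6\Big)K^{m-1}\le K^{m-1}.$$
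The last step uses $(\ln2)/4>1/6$.

*$(A_m)$ implies $(B_m)$.* Let $(u,B)$ be weakly $m$-free. If $B\cap u^-=\emptyset$, then (3) gives $Z(u,B)\le Z(u^+,B)\le2K^{m-1}$.

Otherwise, any vertex of $B\cap u^-$ can serve as $b_0$, so $(u^+,B)$ is $m$-free. Now (3) gives $Z(u,B)\le K^{m-1}+K^{m-1}$.

To finish, apply $(A_{t+1})$ to the root $r$, with $B$ the whole vertex set. Jensen's inequality yields $\sum_y\sigma_r(y)\le tM\log K$. On the other hand, condition 1 gives
$$\sum_y\sigma_r(y)=\sum_{v\in\mathcal V}\Big(|S_v|-\frac\eta2|v^+|\Big)\ge\frac12\sum_{v\in\mathcal V}|S_v| .\qquad\square$$

Reversing the vertex order maps half graphs to half graphs. So Lemma 4.1 also holds with the roles of $v^-$ and $v^+$ exchanged.

**Lemma 4.2.** *Let $e_v$ be the number of edges between $v^-$ and $v^+$. Then $\sum_ve_v/|v|=O(tM)$.*

*Proof.* Take a node with $e_v>0$. Put $h=|v|/2$ and $\rho=e_v/h^2$, and let $\ell\ge1$ satisfy $2^{-\ell}<\rho\le2^{1-\ell}$.

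Call a vertex of $v$ *heavy* if it has at least $\rho h/4$ neighbors in the opposite half. The other vertices meet at most $\rho h^2/2$ of the crossing edges. Hence at least $\rho h^2/2$ crossing edges join two heavy vertices. It follows that the heavy vertices of one of the halves form a set $S_v$ with $|S_v|\ge h\sqrt{\rho/2}$. Therefore
$$\frac{e_v}{|v|}=\frac{\rho h}2\le\sqrt{\rho/2}\,|S_v|\le2^{-\ell/2}|S_v| .$$

Group the nodes by the value of $\ell$ and by the half containing $S_v$. Each group satisfies the conditions of Lemma 4.1, or of its mirror image, with $\eta=2^{-\ell-2}$. Since $\log(6/\eta^2)\le2\ell+7$,
$$\sum_v\frac{e_v}{|v|}\le\sum_{\ell\ge1}2^{-\ell/2}\cdot4tM(2\ell+7)=O(tM).\qquad\square$$

**Proof of Theorem 2.3.** Choose a power of two $M\in[8N,16N)$. Embed the graph in $\{0,\dots,M-1\}$ by $i\mapsto i+s$, where $s$ is uniform in $\{0,\dots,M/2-1\}$. The added isolated vertices create no half graphs.

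Consider an edge of length $u$, and let $L$ be the power of two in $[2u,4u)$. Since $L$ divides $M/2$, both endpoints lie in the same node of size $L$ with probability $1-u/L\ge1/2$. In that event the edge contributes at least $1/(4u)$ to $\sum_ve_v/|v|$.

Its expected contribution is thus at least $1/(8u)$. Sum over the edges and apply Lemma 4.2. $\square$

**Proof of Corollary 2.6.** No vertex of $F$ has both a left and a right neighbor. Map its $p$-th vertex to $a_p$ if it has a right neighbor, and to $b_p$ otherwise. This embeds $F$ in a half graph of order $m$.

If no color contains such a half graph, then (1) and Theorem 2.3 give $\ln N-1=O(km)$. $\square$

### 4.2 Proof of Theorem 2.1

Suppose that $x_1,\dots,x_N$ and $h_{i,c}\in\mathcal H_c$ satisfy
$$h_{i,1}(x_j)\vee\dots\vee h_{i,k}(x_j)=1\iff i\le j .$$
Let $E_c=\{ij:\ i<j,\ h_{i,c}(x_j)=1\}$. These $k$ graphs cover all pairs in $[N]$.

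Let $a_1<b_1<\dots<a_m<b_m$ be a half graph in $E_c$. For $p\le q$ we have $h_{a_p,c}(x_{b_q})=1$. For $p>q$ we have $a_p>b_q$, so the whole disjunction vanishes and $h_{a_p,c}(x_{b_q})=0$. This is a threshold pattern in $\mathcal H_c$, and so $m\le t_c$.

By (1) and Theorem 2.3,
$$N(\ln N-1)\le\sum_c\sum_{ij\in E_c}\frac1{j-i}=O\Big(N\sum_ct_c\Big).$$
This proves the upper bound. The bound for conjunctions follows by complementation.

**Lower Bound.** Like Ghazi et al. [2021], we compare numbers digit by digit. We move the test for equal prefixes into the classes, so that the rule becomes a disjunction.

Order $X=[m]^n$ lexicographically. For a matrix $r:[m]^2\to\{0,1\}$ and a position $c\in[n]$, let $\mathcal H(r,c)$ consist of the functions
$$h_a(x)=\mathbf 1[a_1=x_1,\dots,a_{c-1}=x_{c-1}]\cdot r(a_c,x_c),\qquad a\in X .$$
In a threshold pattern, the first hypothesis is 1 on every point, and every hypothesis is 1 on the last point. So all participating strings share their first $c-1$ digits. Hence $T(\mathcal H(r,c))$ is at most the threshold dimension of the rows of $r$.

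Suppose that $r_1\vee\dots\vee r_s$ is the matrix $\mathbf 1[a<b]$. Then the disjunction of the $sn$ classes $\mathcal H(r_i,c)$ contains $x\mapsto\mathbf 1[a<x]$ for every $a\in X$. Its threshold dimension is at least $m^n-1$. We use two choices.

* Take $m=2$, $s=1$ and $n=k$. The classes have threshold dimension 1, and their disjunction has threshold dimension at least $2^k-1$.
* For $t\ge6$, take $m=2^{\lfloor t/5\rfloor}$, $s=2$ and $n=\lfloor k/2\rfloor$. Theorem 3.2 supplies functions with $(f_i\vee g_i)(y_j)=\mathbf 1[i\le j]$ for $i,j\le m$. Set $r_1(a,b)=f_{a+1}(y_b)$ and $r_2(a,b)=g_{a+1}(y_b)$, with zero rows for $a=m$. If $k$ is odd, add the class $\{0\}$. The disjunction has threshold dimension at least $2^{\lfloor t/5\rfloor\lfloor k/2\rfloor}-1$.

Together these give $2^{\Omega(kt)}$.

For conjunctions and $t\ge2$, complement the construction for $t-1$. For $t=1$ the bound $2^{\Omega(k)}$ is not claimed: conjunctions of such classes again have equal or disjoint supports (see Section 6), and so have threshold dimension at most 1. Thus tightness for conjunctions, here and in the abstract, refers to $t\ge2$. $\square$

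## 5 Closure Under Votes

Fix the sequences in Theorem 2.4. Define $R:\mathbb R^2\to\{0,1\}$ by
$$R(p,q)=h_i(x_j)\quad\text{for }p\in[i-1,i),\ q\in[j-1,j),$$
and let $R=0$ outside $[0,N)^2$. The *rows* $R(p,\cdot)$ form a finite class of Littlestone dimension at most $D=d+1$. The *columns* $R(\cdot,q)$ form a finite class of Littlestone dimension at most $D^*=d^*+1$.

All intervals below are half-open. Let $\varphi_I$ and $\psi_I$ take the values
$$(1,1,-1,-1)\qquad\text{and}\qquad(-1,1,1,-1),$$
respectively, on the four quarters of an interval $I$. Both have mean zero. With $p,q$ independent and uniform in $I$, set
$$b(I)=\mathbb E\big[\varphi_I(p)R(p,q)\psi_I(q)\big].$$

### 5.1 Homogeneous Partitions Along a Tree

Fix an interval $J$ and let $P$ be uniform in $J$. Let $I_j$ be the dyadic subinterval of $J$ of depth $j$ that contains $P$. We identify a partition of $J$ with the random cell containing $P$.

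A sequence of finite partitions $\Pi_0,\Pi_1,\dots$ is *adapted* if $\Pi_j$ refines both $\Pi_{j-1}$ and $I_j$. Here $\Pi_{-1}$ is the trivial partition. The *cost* of the sequence is
$$\sum_{j\ge0}H(\Pi_j\mid\Pi_{j-1},I_j).$$
By subadditivity of entropy, the cost of the common refinement of adapted sequences is at most the sum of their costs.

A cell is *$\eta$-homogeneous* if, for every $q$, the less frequent value of $R(\cdot,q)$ occupies less than an $\eta$ fraction of the cell.

**Lemma 5.1.** *For every $0<\eta\le1/2$ there is an adapted sequence of cost at most $D\log(e/\eta)$ in which every cell is $\eta$-homogeneous.*

*Proof.* To construct $\Pi_j$, start from the common refinement of $\Pi_{j-1}$ and $I_j$. While some cell is not $\eta$-homogeneous, split it according to the value of a column that witnesses this. The process stops because there are finitely many distinct rows. All cells are finite unions of intervals.

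As a potential, use the expected Littlestone dimension of the set of rows indexed by the current cell. It starts at most at $D$, is nonnegative, and never increases under refinement.

Consider splitting a cell of probability $\mu$ into fractions $\lambda$ and $1-\lambda$, where $\eta\le\lambda\le1/2$. One of the two parts has smaller Littlestone dimension, so the potential drops by at least $\mu\lambda$. The entropy added is $\mu$ times the binary entropy of $\lambda$, which is at most
$$\mu\lambda\log(e/\lambda)\le\mu\lambda\log(e/\eta).$$
Summing over all splits at all depths proves the lemma. $\square$

**Lemma 5.2.** *For an adapted sequence of cost $\kappa$, and for $\chi\in\{\varphi,\psi\}$,*
$$\sum_{j\ge0}\mathbb E\Big[\mathbb E[\chi_{I_j}(P)\mid\Pi_j]^2\Big]\le3\kappa .$$

*Proof.* Let $\delta_j=1-H(I_{j+1}\mid\Pi_j)\ge0$. By the chain rule, for every $n$,
$$n=H(I_n)\le H(\Pi_n)\le\kappa+\sum_{j<n}(1-\delta_j).$$
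Hence $\sum_j\delta_j\le\kappa$. Also,
$$H(I_{j+2}\mid\Pi_j)\ge H(I_{j+1}\mid\Pi_j)+H(I_{j+2}\mid\Pi_{j+1})=2-\delta_j-\delta_{j+1}.$$
So, given $\Pi_j$, the law of the quarter of $I_j$ containing $P$ has expected relative entropy at most $\delta_j+\delta_{j+1}$ from the uniform law.

The function $\chi_{I_j}$ is a balanced $\pm1$ function of this quarter. By Pinsker's inequality, the $j$-th term of the sum is at most $(2\ln2)(\delta_j+\delta_{j+1})$. Finally, $4\ln2<3$. $\square$

### 5.2 A Dyadic Inequality

**Lemma 5.3.** *For every interval $J$, summing over all its dyadic subintervals,*
$$\sum_{I}|I|\,|b(I)|=O\big(\sqrt{DD^*}\,|J|\big).$$

*Proof.* For $\ell\ge1$, let $\Pi^\ell$ be the common refinement of the sequences from Lemma 5.1 for $\eta=2^{-1},\dots,2^{-\ell}$. Its cost is at most $D\sum_{i\le\ell}(i+\log e)\le3D\ell^2$.

Fix a dyadic interval $I$ of depth $j$, and work in $L^2(I)$ with the uniform probability measure. Regard $R$ as the operator $(Rg)(p)=\mathbb E_qR(p,q)g(q)$. Let $E_\ell$ be conditional expectation with respect to $\Pi_j^\ell$, and let $E_0=0$. Define $F_m$ in the same way from the transpose of $R$. Both are increasing sequences of orthogonal projections.

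On a $2^{-\ell}$-homogeneous cell, every column has variance at most $2^{-\ell}$. Refinement can only lower the expected conditional variance. Bounding operator norms by Hilbert–Schmidt norms, we get
$$\|(1-E_\ell)R\|\le2^{-\ell/2},\qquad\|R(1-F_m)\|\le2^{-m/2}\qquad(\ell,m\ge0).\tag{4}$$

Put $f_\ell=(E_\ell-E_{\ell-1})\varphi_I$ and $g_m=(F_m-F_{m-1})\psi_I$. By (4),
$$b(I)=\lim_{L\to\infty}\langle E_L\varphi_I,RF_L\psi_I\rangle=\lim_{L\to\infty}\sum_{1\le\ell,m\le L}\langle f_\ell,Rg_m\rangle .$$
Since $E_{\ell-1}f_\ell=0$ and $F_{m-1}g_m=0$, both bounds in (4) apply to each term. Their geometric mean gives
$$|\langle f_\ell,Rg_m\rangle|\le2^{-(\ell-1)/4}\,2^{-(m-1)/4}\,\|E_\ell\varphi_I\|\,\|F_m\psi_I\| .\tag{5}$$

Now let $I$ vary. Lemma 5.2 gives
$$\sum_I\frac{|I|}{|J|}\|E_\ell\varphi_I\|^2\le9D\ell^2,\qquad\sum_I\frac{|I|}{|J|}\|F_m\psi_I\|^2\le9D^*m^2 .$$
Sum (5) over $I$ using Cauchy–Schwarz, and then over $\ell$ and $m$:
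$$\sum_I\frac{|I|}{|J|}|b(I)|\le9\sqrt{DD^*}\Big(\sum_{\ell\ge1}\ell\,2^{-(\ell-1)/4}\Big)^2=O\big(\sqrt{DD^*}\big).\qquad\square$$

### 5.3 Proof of Theorem 2.4

Write $b(a,z)=b([z,z+4a))$. We first bound the integral
$$\Lambda=\int_0^\infty\int_{\mathbb R}b(a,z)\,dz\,\frac{da}a ,$$
and then evaluate it.

**Bounding the Integral.** Fix $r\in[N,2N)$. Tile the line by intervals of length $4r$, with a uniformly random offset. At most two tiles meet $[0,N)$, and $b$ vanishes on all subintervals of the other tiles. By Lemma 5.3, the sum of $|I||b(I)|$ over the dyadic subintervals of all tiles is $O(\sqrt{DD^*}N)$. Taking the expectation over the offset,
$$\sum_{j\ge0}\int_{\mathbb R}|b(2^{-j}r,z)|\,dz=O\big(\sqrt{DD^*}N\big).$$
Integrating against $dr/r$ over $[N,2N)$ covers every scale $0<a<2N$ exactly once.

For $a\ge2N$ we have $|b(a,z)|\le N^2/(16a^2)$, and $b(a,\cdot)$ is supported on an interval of length at most $5a$. These scales contribute $O(N)$. Thus $\Lambda$ converges absolutely, and
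$$|\Lambda|=O\big(\sqrt{DD^*}N\big).\tag{6}$$

**Evaluating the Integral.** Extend $\varphi=\varphi_{[0,4)}$ and $\psi=\psi_{[0,4)}$ by zero, and let
$$c(u)=\int_{\mathbb R}\varphi(s)\psi(s+u)\,ds .$$
About the point 2, the function $\varphi$ is odd and $\psi$ is even, so $c$ is odd. It is linear between consecutive integers and vanishes for $u\ge4$. Its values at $0,1,2,3,4$ are $0,3,0,-1,0$. Hence $\int_0^\infty c=2$, and for $u\ne0$,
$$\int_0^\infty c(u/a)\,\frac{da}{a^2}=\frac2u .$$

Integrating $b$ over $z$ gives
$$\int_{\mathbb R}b(a,z)\,dz=\frac1{16a}\iint R(p,q)\,c\Big(\frac{q-p}a\Big)\,dp\,dq .$$
The diagonal unit squares contribute zero, because $R$ is constant on each of them and $c$ is odd. The function $1/|q-p|$ is integrable on every other unit square. Fubini's theorem therefore yields
$$\Lambda=\frac18\sum_{i\ne j}h_i(x_j)\int_0^1\!\!\int_0^1\frac{dp\,dq}{j-i+q-p}.$$
The inner integral equals $1/(j-i)+O(1/(j-i)^2)$, and these errors sum to $O(N)$. Together with (6) and $DD^*\le4dd^*$, this proves the theorem. $\square$

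### 5.4 Proof of Theorem 2.2

We may assume that some weight is nonzero. Suppose that $G(h_{i,1},\dots,h_{i,k})(x_j)=1$ exactly when $i\le j$, for $i,j\in[N]$. Since the weights are integers, every pair $i<j$ satisfies
$$\sum_cw_c\big(h_{i,c}(x_j)-h_{j,c}(x_i)\big)\ge1.\tag{7}$$
Divide by $j-i$ and sum over all pairs. By (1) and Theorem 2.4,
$$N(\ln N-1)\le\sum_cw_c\sum_{i\ne j}\frac{h_{i,c}(x_j)}{j-i}=O\Big(N\sum_c|w_c|\sqrt{d_cd_c^*}\Big).$$
This is the upper bound.

**Lower Bound.** Let $d\ge2$. Use the classes $\mathcal H(r,c)$ of Section 4.2, with $m=2^{d-1}$ and $r(a,b)=\mathbf 1[a<b]$.

An online learner for such a class can predict 0 until its first mistake. That mistake reveals the prefix and leaves at most $m$ functions. The halving algorithm then makes at most $d-1$ further mistakes. The same argument applies to the dual class, so both dimensions are at most $d$.

The disjunction of these $n$ classes has threshold dimension at least $2^{n(d-1)}-1$. It equals the majority vote of the same classes together with $n-1$ copies of $\{1\}$. $\square$

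**Remark 5.4 (Votes with a Margin).** Integrality was used only in (7). Suppose the weights are real, $\sum_c|w_c|=1$, and (7) holds with $\gamma\in(0,1]$ in place of 1. If all the dimensions are at most $d$, the proof gives $N\le2^{O(d/\gamma)}$, however many classes take part. The construction above, with equal weights and $\gamma=1/n$, shows that this is tight.

## 6 Arbitrary Aggregation Rules

**Proof of Proposition 2.7.** If the supports of two functions intersect and are different, they contain a threshold pattern of size 2. So in a class with $T\le1$, any two supports are equal or disjoint. We can therefore assign labels $\alpha(h)$ and $\beta(x)$ such that $h(x)=1$ exactly when $\alpha(h)=\beta(x)$.

Let $x_j$ and $G(h_{i,1},\dots,h_{i,k})$ form a threshold pattern of size $N$. We claim that for every $V\subseteq[N]$ and every $c$, there is $V'\subseteq V$ with $|V'|\ge|V|/5$ on which the matrix $h_{i,c}(x_j)$ is symmetric.

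Write $\alpha_i=\alpha(h_{i,c})$ and $\beta_i=\beta(x_i)$, using the labels of $\mathcal H_c$. If $\alpha_i=\beta_i$ for at least a fifth of the indices in $V$, keep those indices.

Otherwise, color the labels red or blue independently at random, as in the probabilistic proofs of set-pair inequalities. Keep $i$ if $\alpha_i$ is red and $\beta_i$ is blue. In expectation, at least $\frac14\cdot\frac45|V|$ indices remain, and the matrix is zero on them. This proves the claim.

Apply the claim to each class in turn. We obtain at least $N/5^k$ indices on which all $k$ matrices are symmetric, and hence so is their aggregate. A threshold pattern is symmetric on at most one index. Thus $N\le5^k$. $\square$

The first construction in Section 4.2 shows that the base 5 cannot be replaced by a number below 2.
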